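# Exact Structure Learning in Generalized Stochastic Processes with Any Number of Latent Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized linear autoregressive process (GLARP) is rarely observed in full, and existing guarantees for learning its dependency graph require few hidden processes relative to the observed ones. We remove this requirement for first-order processes whose past acts through event indicators. The hidden processes may be arbitrary in number, have weights of either sign and receive feedback, provided each depends on its own past. For almost all weights we prove three results. In the Bernoulli, Poisson and Conway–Maxwell–Poisson models, a rank gives the number of hidden processes, and a ratio of four determinants gives each observed weight exactly. In the Bernoulli model, even one observed series identifies the entire network locally. Under a connectivity condition, in these three models and the Gumbel model, two observed series determine the entire network, hidden part included, and the reconstruction uses only linear algebra.

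**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Time Series Analysis

**Keywords**

Latent Factors, Identifiability, Generalized Linear Models, Kinetic Ising Model

## 1. INTRODUCTION

Recorded time series are usually a small part of the system that produced them. A study of social influence follows a hundred accounts out of millions, and an electrode array records a small fraction of a neural circuit. The unrecorded processes drive the recorded ones, respond to them, and interact with each other. An estimated edge may therefore reflect either direct influence or a hidden common cause.

One remedy is to fit the hidden processes by the EM algorithm. EM can stop at a local optimum, and even a global optimum is informative only if different networks generate different data. Bahadori, Liu and Xing [3] proposed another remedy for GLARPs. They argue, in the regime where each time bin holds at most one event, that $r$ hidden processes add a low-rank term to the evolution matrix estimated from $p$ observed processes. They then separate this term from the sparse true matrix. Their approach needs $r\ll p$, and they leave statistical guarantees open.

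Both remedies depend on a prior question: how much of the network does the observed law determine? For linear Gaussian processes, an arbitrary linear change of the hidden coordinates leaves that law unchanged. We show that event processes are much more rigid. For generic weights and every $r$:

* The evolution matrix of the observed processes has a closed-form expression in observable probabilities. No sparsity or incoherence is needed (Theorem 3.1).
* In the logistic model, all weights, including those between hidden processes, are locally identifiable. This holds on every directed graph whose hidden nodes have loops and reach an observed node, even when $p=1$ (Theorem 3.2).
* Under a connectivity condition, two observed series suffice for global identification. The true network is the unique smallest network that generates them (Theorem 3.3).

These results yield $\sqrt T$-consistent estimators from $T$ observations. They do not yield a scalable method: the matrices involved have size exponential in $r$, and we show that learning the hidden network can require exponentially many observations.

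## 2. PRELIMINARIES AND RELATED WORK

**Notation.** There are $n=p+r$ nodes, of which the first $p$ are observed. We put $N=2^r$. The state is $u(t)=(x(t),z(t))\in\{0,1\}^n$, where $x$ is observed and $z$ is hidden. We write $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. Many matrices are indexed by binary configurations; in particular, $\Pi_k=\operatorname{diag}(u_k)$.

**Generalized Linear Autoregressive Processes.** Let $F:\mathbb R\to(0,1)$ be an analytic bijection with $F'>0$, which we call the link. A *network* is a pair $(W,b)$. Given the past, the coordinates of $u(t+1)$ are independent, and coordinate $k$ equals one with probability $f_k(u(t))$, where

$$f_k(u)=F(\theta_k(u)),\qquad \theta(u)=Wu+b,\qquad W=\begin{bmatrix}A&B\\ C&D\end{bmatrix}.\tag{1}$$

This is the latent-factor model of [3] with one lag and binary states. Its transition matrix $P$ is positive. The *observed law* is the law of the stationary process $x(t)$.

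**Learning with Hidden Factors.** Sparse plus low-rank methods have guarantees for Gaussian graphical models [5] and linear time series [13] when the hidden factors are few and widely spread. For multivariate generalized linear regression, deconfounding methods [6, 16] rely on a growing number of observed variables. Geiger et al. [9] identify linear autoregressions with non-Gaussian noise when $r\le p$. With the logistic link, (1) is the kinetic Ising model. Hidden-node inference for this and related spiking models has been studied through approximate likelihood and message passing [4, 7, 15]. To our knowledge, no earlier theorem identifies (1) with an unrestricted number of hidden nodes.

**Identifiability of Hidden Dynamics.** A function of a Markov chain determines a minimal linear representation up to a change of basis [10, 12]. Lemma A.3 is a version of this classical fact, and the difficulty lies in removing the change of basis. Results for hidden Markov models [2] do so by assuming that observations are independent given the hidden chain, which fails when $A$ or $C$ is nonzero. The latent-class bound in [2], applied to $2^r$ hidden states, calls for $2r+1$ observed nodes.

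The closest technique is the product of four matrices used by Hu and Shum [11]; see also Kasahara and Shimotsu [14]. We borrow that product. Under their timing assumptions it is diagonal in the hidden basis. In (1), observed and hidden nodes update simultaneously, and with feedback the product is generally not diagonal. Our use of determinants is in the spirit of the log-determinant distance in phylogenetics [17]. For deterministic neural networks with freely chosen inputs, the input–output map is known to determine the weights [1, 8]. Theorem 3.3 is a counterpart for stochastic networks that are only passively observed.

## 3. METHODOLOGY

We first state the graph conditions and the links we cover. We then recover the observed graph, and finally the hidden network.

Fix a directed graph $G$ on the nodes, with loops allowed. Let $\Theta_G$ be the space of networks with $W_{kl}=0$ unless $l\to k$ is an edge. "Almost every" refers to Lebesgue measure on $\Theta_G$, so sparse networks are covered. The graph is unknown to the learner. We always assume:

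**(G1)** Every hidden node has a loop and a directed path to an observed node.

The path requirement loses nothing, because nodes without such a path do not affect the observed law. For global identification we add one of the following conditions. An edge is *two-way* if its reverse is also an edge; the two weights are unrelated.

**(G2)** Every hidden node is joined to observed nodes by two paths of two-way edges that share only that node.

**(G2′)** Two observed nodes are children of every hidden node, and one of the two has a loop.

Arbitrary further edges are allowed. Condition (G2′) describes global hidden influence as in [3], and requires no feedback.

### 3.1 Examples of GLARP

The Bernoulli GLARP has the *logistic* link $F(\theta)=e^\theta/(1+e^\theta)$. We say that a link has *extreme-value type* if, for some $c,\kappa>0$,

$$-\log(1-F(\theta))\sim c\,e^{\kappa\theta}\qquad(\theta\to\infty).$$

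#### 3.1.1 Count Data

Suppose each node emits a count and influences the future through the indicator that this count is positive. When bins hold at most one event, the indicator is the count itself. The indicators follow (1).

Poisson counts with rate $e^\theta$ give $F(\theta)=1-\exp(-e^\theta)$. Conway–Maxwell–Poisson (COM-Poisson) counts have probabilities proportional to $(\mu^k/k!)^\nu$, with fixed dispersion $\nu>0$. Taking $\mu=e^\theta$ gives

$$-\log(1-F(\theta))=\log\sum_k(\mu^k/k!)^\nu\sim\nu e^\theta .$$

Both links have extreme-value type.

#### 3.1.2 Extreme Value Data

Suppose each node emits a Gumbel variable with mean $\theta$ and fixed scale $\sigma$, and influences the future through its exceedance of a fixed threshold. Then $F(\theta)=1-\exp(-ce^{\theta/\sigma})$ for some $c>0$, which again has extreme-value type.

### 3.2 The Observed Graph

Fix $m\ge 2N$. For observed states $x,y$, define matrices whose rows and columns are indexed by observed words $a,c$ of length $m$:

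$$H_x[a,c]=\mathbb P(a\,x\,c),\qquad H_{xy}[a,c]=\mathbb P(a\,x\,y\,c).$$

Here $\mathbb P$ is the stationary probability of seeing the concatenated word.

**THEOREM 3.1.** *Assume (G1), and let the link be logistic or of extreme-value type. For almost every network in $\Theta_G$, every $H_x$ has rank $N=2^r$.*

*For each $x$, choose $N$ rows $\mathsf a_x$ and $N$ columns $\mathsf c_x$ such that $H_x[\mathsf a_x,\mathsf c_x]$ is invertible. Put $\Delta(x,y)=\det H_{xy}[\mathsf a_x,\mathsf c_y]$. For the logistic link,*

$$A_{ij}=\frac1N\log\frac{\Delta(e_j,e_i)\,\Delta(0,0)}{\Delta(e_j,0)\,\Delta(0,e_i)}.\tag{2}$$

*For Poisson counts the same formula holds when the letter $y=e_i$ means that node $i$ has exactly one event and the other observed nodes have none. For COM-Poisson counts, that version of the formula gives $\nu A_{ij}$.*

*Proof sketch.* There are two steps.

1) The observed past and future generically span all functions of the hidden state. Thus $H_{xy}$ equals a block of $P$, multiplied on the left by a matrix depending only on $x$ and on the right by one depending only on $y$.

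2) Marginalizing *adds* probabilities over hidden states, which destroys the log-linear form. A determinant *multiplies* them, which preserves it. All factors other than $e^{NA_{ij}}$ then cancel in (2).

Complete proofs of all theorems are in the Appendix.

### 3.3 Inference of the Hidden Network

Let $\Phi$ map a network in the full space $\mathbb R^{n^2+n}$ to the probabilities of its observed words of length $2m+2$.

**THEOREM 3.2.** *Assume (G1), the logistic link, and any $p\ge1$. At almost every network in $\Theta_G$, the derivative of $\Phi$ on $\mathbb R^{n^2+n}$ is injective. Hence no other sufficiently close network, on any graph, has the same observed law. If $G$ is complete, with all loops, then almost every network shares its observed law with only finitely many networks of the same size.*

For global identification we use two observed nodes. Given any set $O$ of nodes, write $u=(x,z)$ with $x\in\{0,1\}^O$. Let $P_{xy}$ be the block of $P$ in which the state of $O$ moves from $x$ to $y$. Conditional independence gives

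$$P_{xy}=E_{xy}Q_x,\qquad E_{xy}=\operatorname{diag}_z\mathbb P(y\mid x,z),\qquad Q_x(z,z')=\mathbb P(z'\mid x,z).\tag{3}$$

Suppose the blocks are invertible, and let $M$ be their size. Fix $i\in O$ and let $e$ be the indicator vector of $O\setminus\{i\}$. For $v\in\{0,e_i\}$ put

$$\Gamma_v=P_{0,v}^{-1}\,P_{0,v+e}\,P_{e,v+e}^{-1}\,P_{e,v},\qquad \mathcal K_v=[\mathbf 1,\ \Gamma_v\mathbf 1,\ \dots,\ \Gamma_v^{M-1}\mathbf 1].\tag{4}$$

Let $\Omega_x=\operatorname{diag}_z\big(f_i/(1-f_i)\big)$ hold the odds of node $i$. We show in Lemma A.4 that if $\mathcal K_0$ is invertible, then

$$\Omega_x=P_{x,e_i}\,\mathcal K_{e_i}\,\mathcal K_0^{-1}\,P_{x,0}^{-1}.\tag{5}$$

The right side can be evaluated in an unknown basis. Its eigenspaces reveal the parents of $i$, which can then be treated as observed. This gives Algorithm 1.

> **Algorithm 1: Network reconstruction from the observed law**
>
> 1. Choose $\mathsf a_x,\mathsf c_x$ as in Theorem 3.1 and put $J_x=H_x[\mathsf a_x,\mathsf c_x]^{-1}$. Use $J_xH_{xy}[\mathsf a_x,\mathsf c_y]$ in place of $P_{xy}$, and $J_x(H_x\mathbf 1)[\mathsf a_x]$ in place of $\mathbf 1$ in block $x$. Let $O$ be the observed set.
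> 2. For each $i\in O$ with $\mathcal K_0$ invertible, evaluate (5) and convert the odds to the matrix representing $\theta_i$. For a hidden $i$, label its two states so that this matrix has a spectrum symmetric about its midpoint.
> 3. Read the magnitudes of the weights into $i$ from the eigenvalues, and the matrices $\Pi_k$ of its parents from the eigenspaces. Add the new parents to $O$ and split the blocks accordingly.
> 4. Repeat steps 2–3 until the blocks are $1\times1$. Rescale the basis so that the vector representing $\mathbf 1$ has all entries one. The resulting matrix is $P$. Label the remaining hidden states as in step 2, and return $(W,b)$.

Call $F$ *symmetric* if $F(\theta)+F(c_0-\theta)=1$ for some constant $c_0$; the logistic link is an example. Two networks are *equivalent* if they differ by a permutation of the hidden nodes and, when $F$ is symmetric, by replacing $u_h$ with $1-u_h$ at some hidden nodes. Equivalent networks have the same observed law.

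**THEOREM 3.3.** *Assume (G1). Suppose that the link is logistic and (G2) holds, or that the link has extreme-value type and (G2) or (G2′) holds. Then almost every $(W,b)\in\Theta_G$ has the following property. Every network with the same link, at most $r$ hidden nodes, and the same probabilities of observed words of length $2m+2$ is equivalent to $(W,b)$.*

The competing network may have any graph and any weights. A generic network with more hidden nodes that satisfies (G1) is excluded by the rank in Theorem 3.1.

*Proof sketch.* The main task is to prove that $\mathcal K_0$ is invertible. It suffices to do this for one choice of weights, and we choose weights supported on a spanning forest. There the spectrum of $\Gamma_0$ obeys an exact recursion, in which each hidden node splits every eigenvalue in two. We use the recursion to make all eigenvalues distinct.

**COROLLARY 3.4.** *Assume (G1), (G2) and the logistic link. Let the estimator minimize the Euclidean distance between $\Phi$ and the empirical word frequencies of $T$ consecutive observations, over a compact subset of $\mathbb R^{n^2+n}$ containing the true network. For almost every network in $\Theta_G$, the estimator is within $O_P(T^{-1/2})$ of an equivalent network.*

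Thresholding the estimated weights at $T^{-1/4}$ therefore recovers the whole graph, up to hidden labels, with probability tending to one.

## 4. EXAMPLES

We report no numerical experiments. Three examples show the scope and limits of the theorems.

**Networks determined by two nodes.** Suppose every node has a loop and the two-way edges form a 2-connected spanning graph, such as a ring, a grid or a complete graph. By Menger's theorem, (G2) holds for *any* two observed nodes. Their two binary series determine a generic network on this graph, whatever its size.

**Loops cannot simply be dropped.** Take hidden nodes $h,h'$ and only the edges $h\to1$, $h\to h'$ and $h'\to2$, with nonzero weights. The pairs $(x_1(t),x_2(t+1))$ are independent and identically distributed, with dependent coordinates. A network with no hidden nodes and the single edge $1\to2$ reproduces this law exactly. Hidden processes without memory can thus imitate an edge.

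**Exponentially many observations can be necessary.** Take a logistic ring with loops, weights in $[-1,1]$ and two adjacent observed nodes. Change only the incoming weights of a node $v$ at distance at least $r/2$ from both. Drive the two networks with the same uniform variables, and let $q_k$ be the probability that they disagree at $k$ under a stationary law of this coupling. Since $F'\le1/4$,

$$q_k\le\tfrac14(q_{k-1}+q_k+q_{k+1})\qquad(k\ne v).$$

Hence $q_k\le(3/4)^{\operatorname{dist}(k,v)}$. The two laws of $T$ observations are within total variation distance $2T(3/4)^{r/2}$.

## 5. CONCLUSION

In a generic event-driven GLARP whose hidden nodes have memory, the number of hidden processes is no obstacle to identification. Determinants remove their effect on the observed graph exactly, and in a well-connected network two series determine every weight. We have not proved global uniqueness from one series, or on every graph satisfying (G1); there Theorem 3.2 gives local uniqueness. Multiple lags, dependence on unthresholded counts, and sharp sample complexity also remain open.

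## Appendix

### Three Preparatory Lemmas

Almost every network in $\Theta_G$ satisfies:

**(S)** For each node $k$, the signed sums $\sum_l\pm W_{kl}$ over its parents are pairwise distinct.

Under (S), the weighted sum over any set of parents of $k$ determines their states. By interpolation, each of the corresponding matrices $\Pi_l$ is a polynomial in the diagonal matrix of that sum, or of its exponential.

The *table* of a network lists $f_k$ for every node $k$ and every configuration of its parents in $G$. The entries of $P$ are polynomials in the table.

**LEMMA A.1.** *A polynomial in the table that is nonzero at one logistic network in $\Theta_G$ is nonzero at almost every one. For a link of extreme-value type, every nonzero polynomial in the table is nonzero at almost every network in $\Theta_G$.*

*Proof.* An analytic function of $(W,b)$ vanishes either identically or on a null set. This proves the first claim. For the second, we must show that no nonzero polynomial vanishes on all attainable tables. Different nodes have separate parameters, so it suffices to treat one node $k$.

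Choose its weights so that the numbers $e^{\kappa W_{kl}}$ are algebraically independent. The numbers $\gamma_u=\exp(\kappa\sum_lW_{kl}u_l)$, indexed by parent configurations, are then linearly independent over $\mathbb Q$. As $b_k\to\infty$,

$$\prod_u(1-f_k(u))^{m_u}=\exp\Big(-(c+o(1))\,e^{\kappa b_k}\sum_um_u\gamma_u\Big).$$

Distinct monomials have distinct values of $\sum_u m_u\gamma_u$. Thus one monomial dominates in any nonzero polynomial in the variables $1-f_k(u)$. ∎

Call a set $O$ of nodes *regular* if:

* **(R1)** every $Q_x$ in (3) is invertible;
* **(R2)** the only subspaces of $\mathbb C^{2^n}$ invariant under $P$ and all $\Pi_k$, $k\in O$, are zero and the whole space.

An invariant subspace as in (R2) is a direct sum $\bigoplus_xU_x$ with $P_{xy}U_y\subseteq U_x$ for all $x,y$.

**LEMMA A.2.** *Under (G1), the observed set is regular for almost every network, for both kinds of link.*

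*Proof.* By Burnside's theorem, (R2) holds exactly when products of the listed matrices span the full matrix algebra. If it holds at one table, it therefore holds wherever a certain polynomial, nonzero at that table, does not vanish. The same is true of (R1). By Lemma A.1, it suffices to verify each condition at one logistic network.

For (R1), give nonzero weights only to the hidden loops. Then $Q_x$ is a tensor product of invertible $2\times2$ matrices.

For (R2), we use induction on $r$. If $r=0$, the $\Pi_k$ generate all diagonal matrices and $P$ is positive, so (R2) holds.

If $r>0$, set $A=C=0$. The hidden nodes then form a network of their own, with transition matrix $Q$, and $P_{xy}=E_yQ$ does not depend on $x$. Let $O_1$ be the nonempty set of hidden nodes with an observed child. The hidden network, with $O_1$ regarded as observed, satisfies (G1) and has fewer hidden nodes. Choose the remaining parameters generically, so that $O_1$ is regular for it, $Q$ is invertible, and (S) holds for the remaining edges.

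Let $\bigoplus_xU_x$ be invariant. Each $E_yQ$ is invertible, so the inclusions $E_yQU_y\subseteq U_x$ force all dimensions to agree, and are equalities. Hence all $U_x$ equal one space $U$, and $E_yQU=U$.

Summing over $y$ gives $QU=U$, and then $E_yU=U$. Since

$$E_{e_i}E_0^{-1}=\operatorname{diag}\big(e^{b_i+(Bz)_i}\big),$$

(S) shows that $U$ is invariant under $\Pi_h$ for every $h\in O_1$. By regularity of $O_1$, the space $U$ is zero or everything. ∎

Define

$$L_x[a,z]=\mathbb P\big((x(-m),\dots,x(-1))=a,\ u(0)=(x,z)\big),$$
$$R_x[z,c]=\mathbb P\big((x(1),\dots,x(m))=c\mid u(0)=(x,z)\big).$$

The Markov property gives

$$H_x=L_xR_x,\qquad H_{xy}=L_xP_{xy}R_y,\qquad R_x\mathbf 1=\mathbf 1.\tag{6}$$

**LEMMA A.3.** *If the observed set is regular, then $L_x$ and $R_x$ have rank $N$. Suppose a second network, with at most $r$ hidden nodes, has the same probabilities of words of length $2m+2$. Then it has exactly $r$ hidden nodes, and there are invertible matrices $S_x$ with*

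$$P'_{xy}=S_xP_{xy}S_y^{-1},\qquad S_x\mathbf 1=\mathbf 1.\tag{7}$$

*Proof.* Let $U_x^k$ be the column space of $R_x$ when words have length $k$. These spaces increase with $k$, and

$$U_x^{k+1}=\sum_yP_{xy}U_y^k.$$

Put $d_k=\min_x\dim U_x^k$, so that $d_0=1$. Invertibility of the blocks gives $d_{k+2}\ge\max_x\dim U_x^{k+1}$. If $d_{k+2}=d_k$, it follows that $U_x^{k+1}=U_x^k$ for every $x$, and (R2) gives $d_k=N$. Thus $d_m=N$.

The same argument applies to the row spaces of $L_x$. They increase by stationarity, and (R2) is preserved under transposition.

Now $H_x=L'_xR'_x$ has rank $N$, so the second network has $r$ hidden nodes. Two full-rank factorizations of a matrix differ by an invertible matrix, so $R'_x=S_xR_x$ and $L'_x=L_xS_x^{-1}$. Substituting in (6) gives (7). ∎

### Proof of Theorem 3.1

The rank statement follows from Lemmas A.2 and A.3. By (3) and (6),

$$\Delta(x,y)=\det L_x[\mathsf a_x,\cdot]\ \det E_{xy}\ \det Q_x\ \det R_y[\cdot,\mathsf c_y],$$

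and every factor is nonzero. All factors except $\det E_{xy}$ cancel in (2). For the logistic link,

$$\frac{\det E_{x,e_i}}{\det E_{x,0}}=\prod_z\exp\big(b_i+(Ax)_i+(Bz)_i\big).$$

The value at $x=e_j$ divided by the value at $x=0$ is $e^{NA_{ij}}$.

For counts, the future depends on the present counts only through their indicators. Requiring exactly one event at $i$ therefore leaves $L_x$, $Q_x$ and $R_{e_i}$ unchanged. It replaces $E_{x,e_i}$ by $E_{x,0}\operatorname{diag}(e^{\nu\theta_i})$, where $\nu=1$ for Poisson counts. The same cancellation gives $e^{N\nu A_{ij}}$. ∎

### Proof of Theorem 3.2

**Reduction to a linear system.** Work at a network whose observed set is regular. Let a dot denote the derivative in a direction $(\dot W,\dot b)\in\mathbb R^{n^2+n}$, and suppose $\dot\Phi=0$.

Differentiating (6) gives $\dot L_xR_x+L_x\dot R_x=0$. By full rank, $\dot R_x=S_xR_x$ and $\dot L_x=-L_xS_x$ for some matrices $S_x$. The other two identities in (6) then give

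$$\dot P_{xy}=S_xP_{xy}-P_{xy}S_y,\qquad S_x\mathbf 1=0.\tag{8}$$

This is a homogeneous linear system in $(\dot W,\dot b,(S_x))$, with coefficients analytic in $(W,b)$. It suffices to find one point of $\Theta_G$ where it has only the zero solution. We use induction on $r$. If $r=0$, then $S_x=0$ and $\dot P=0$, so $(\dot W,\dot b)=0$.

If $r>0$, set $A=C=0$ and choose the remaining parameters generically. Use $Q$, $E_y$ and $O_1$ as in Lemma A.2.

**Claim.** *If $Q\operatorname{diag}(c^\top z)Q^{-1}$ commutes with $\Pi_h$ for all $h\in O_1$, then $c=0$.*

Let $O_k$ contain the hidden nodes whose shortest directed path to the observed set has length $k$. On configurations of $O_k\cup O_{k+1}\cup\cdots$, define

$$K_k(z,z')=\exp(z'^\top Wz),\qquad X_k=K_k\operatorname{diag}(c^\top z)K_k^{-1},$$

with $W$ and $c$ restricted to these nodes. The loops make every $K_k$ generically invertible. Since $Q$ differs from $K_1$ by diagonal factors on both sides, $X_1$ commutes with $\Pi_h$ for $h\in O_1$.

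Suppose $X_k$ commutes with $\Pi_h$ for all $h\in O_k$. Write $z=(\xi,w)$, where $\xi$ is the state of $O_k$. Then $X_k$ is block diagonal in $\xi$; let $Y$ be its block at $\xi=0$. The block $(0,\xi')$ of $K_k$ is $\Lambda_{\xi'}K_{k+1}$, where $\Lambda_{\xi'}=\operatorname{diag}_w\exp(\xi'^\top Ww)$. Taking this block in $X_kK_k=K_k\operatorname{diag}(c^\top z)$ gives

$$Y=(c^\top\xi')I+\Lambda_{\xi'}X_{k+1}\Lambda_{\xi'}^{-1}\qquad\text{for every }\xi'.$$

Comparing traces shows that $c$ vanishes on $O_k$. The identity then says that $X_{k+1}$ commutes with every $\Lambda_{\xi'}$. By (S), it commutes with $\Pi_h$ for all $h\in O_{k+1}$. Iterating proves the claim.

**The outgoing weights of observed nodes.** We have $\dot P_{xy}=\dot E_{xy}Q+E_y\dot Q_x$. Subtract (8) at $x=0$ from (8) at $x=e_j$, and put $\Xi=S_{e_j}-S_0$:

$$(\dot E_{e_j,y}-\dot E_{0,y})Q+E_y(\dot Q_{e_j}-\dot Q_0)=\Xi E_yQ.$$

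Summing over $y$ gives $\dot Q_{e_j}-\dot Q_0=\Xi Q$. Substituting back yields

$$\dot E_{e_j,y}-\dot E_{0,y}=\Xi E_y-E_y\Xi.$$

The left side is diagonal and the right side has zero diagonal, so both vanish. Thus $\dot Ae_j=0$, and by (S), $\Xi$ commutes with $\Pi_h$ for $h\in O_1$.

Differentiating the logistic formula for $Q_x$ shows that

$$\dot Q_{e_j}-\dot Q_0=Q\operatorname{diag}(c^\top z)-\Lambda Q,\qquad c=\dot Ce_j,$$

for a diagonal matrix $\Lambda$. Hence $Q\operatorname{diag}(c^\top z)Q^{-1}=\Xi+\Lambda$, and the claim gives $c=0$. This holds for every $j$, so $\dot A=\dot C=0$.

**The remaining weights.** Now $\dot P_{xy}$ does not depend on $x$, so (8) forces all $S_x$ to equal one matrix $S$. Summing (8) over $y$ and substituting back gives

$$\dot Q=SQ-QS,\qquad \dot E_y=SE_y-E_yS.$$

Both sides of the second identity vanish, as before. Thus $\dot B=0$, the observed coordinates of $\dot b$ vanish, and $S$ commutes with $\Pi_h$ for $h\in O_1$.

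The first identity, together with $S\mathbf 1=0$, is now system (8) for the hidden network with observed set $O_1$. By induction, $S$, $\dot D$ and the rest of $\dot b$ vanish. This proves injectivity, and local uniqueness follows.

Finally, $\Phi$ is a rational map in the exponentials of the parameters. A rational map whose derivative is injective somewhere has finite generic fibers. This proves the statement for complete $G$. ∎

### Proof of Theorem 3.3

**LEMMA A.4.** *Consider a positive Markov chain on $\{0,1\}^n$ with conditionally independent coordinates. If the blocks $P_{xy}$ and $\mathcal K_0$ are invertible, then (5) holds. If a second such chain is related to it by (7), then $\Omega'_x=S_x\Omega_xS_x^{-1}$.*

*Proof.* When $y_i=0$, conditional independence gives $P_{x,y+e_i}=\Omega_xP_{xy}$. In $\Gamma_{e_i}$ the factors $\Omega_0$ and $\Omega_e$ cancel. Hence $\Gamma_{e_i}=\Gamma_0$ and $\mathcal K_{e_i}=\mathcal K_0$, which proves (5).

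Under (7) we have $\Gamma'_v=S_v\Gamma_vS_v^{-1}$ and $\mathcal K'_v=S_v\mathcal K_v$. So (5) also applies to the second chain, and its right side equals $S_x\Omega_xS_x^{-1}$. ∎

**LEMMA A.5.** *Assume (G1) and (G2). Let $O$ be a proper subset of the nodes that contains the observed set, and let $i\in O$. For both kinds of link, the blocks $P_{xy}$ and the matrix $\mathcal K_0$ are invertible at almost every network.*

*Proof.* The loops make the blocks generically invertible, as in Lemma A.2. Since $\det\mathcal K_0$ is rational in the table, Lemma A.1 reduces the claim to finding one logistic network where it is defined and nonzero.

*Choice of a forest.* For a node outside $O$, stop its two paths from (G2) when they first reach $O$. They stop at different nodes, so one of them stops in $O\setminus\{i\}$. The nodes outside $O$ are therefore covered by disjoint rooted trees of two-way edges, with each root joined by a two-way edge to a node of $O\setminus\{i\}$. Set all weights to zero except those on these edges and the loops outside $O$.

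*Squares.* Call four invertible matrices $K=(K_{st})_{s,t\in\{0,1\}}$ of equal size a *square*, and put

$$\Gamma(K)=K_{00}^{-1}K_{01}K_{11}^{-1}K_{10}.$$

We use four elementary facts.

1. Replacing $K_{st}$ by $U_sK_{st}V_t$, with invertible $U_s,V_t$, replaces $\Gamma$ by $V_0^{-1}\Gamma V_0$.
2. Such a replacement can make $K_{00}=K_{01}=K_{10}=I$. If $\Gamma$ is diagonalizable with eigenvalues $e^{-\lambda}$, it can also make $K_{11}=\operatorname{diag}(e^\lambda)$.
3. $\Gamma$ respects direct sums and tensor products of squares.
4. Multiplying $K_{11}$ by $e^w$ divides $\Gamma$ by $e^w$.

For a tree node $v$, let $K^v$ be the matrix $\exp(u'^\top Wu)$ on configurations of the subtree rooted at $v$, with rows $u$ and columns $u'$. Its block at $(u_v,u'_v)=(s,t)$ is

$$K^v_{st}=e^{stW_{vv}}\bigotimes_cN^c_{st},\qquad N^c_{st}=e^{tW_{vc}\Pi_c}\,K^c\,e^{sW_{cv}\Pi_c},\tag{9}$$

where $c$ ranges over the neighbors of $v$ directly below it in the tree.

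*The recursion.* We choose weights from the leaves upward so that the blocks of each $K^v$ form a square, and $\Gamma(K^v)$ has distinct eigenvalues $e^{-\lambda}$ with all $\lambda>0$. At a leaf, take any $W_{vv}>0$.

Suppose this holds at $c$. The transformations in fact 2 are block diagonal and so commute with $\Pi_c$. They turn $K^c$ into a direct sum of the invertible matrices

$$k_\lambda=\begin{bmatrix}1&1\\1&e^\lambda\end{bmatrix}.$$

Take $\alpha=W_{vc}>0$ and $\beta=W_{cv}>0$, and write $J_\alpha=\operatorname{diag}(1,e^\alpha)$. The same transformations turn $N^c$ into the direct sum of the squares $(J_\alpha^tk_\lambda J_\beta^s)_{s,t}$. For one such square,

$$\Gamma=XJ_\beta^{-1}X^{-1}J_\beta,\qquad X=k_\lambda^{-1}J_\alpha k_\lambda.$$

This matrix has determinant one, and multiplying out gives

$$\operatorname{tr}\Gamma=2+\frac{4\sinh^2(\alpha/2)\sinh^2(\beta/2)}{\sinh^2(\lambda/2)}.$$

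Its eigenvalues are therefore $e^{\pm\eta(\lambda)}$, where

$$\sinh\frac{\eta(\lambda)}2=\frac{\sinh(\alpha/2)\sinh(\beta/2)}{\sinh(\lambda/2)}.\tag{10}$$

The function $\eta$ is positive and strictly decreasing for $\lambda>0$. Thus the logarithms of the eigenvalues of $\Gamma(N^c)$ are distinct, and they tend to zero as $\alpha,\beta\to0$.

By fact 3, these logarithms add across the tensor product in (9). Treat the factors in turn, choosing each pair $\alpha,\beta$ so small that the new logarithms are less than half the least gap between the sums already formed. All sums are then distinct. By fact 4, a large $W_{vv}$ makes all the new values of $\lambda$ positive. This completes the recursion.

*A cyclic vector.* Apply the same choice to the roots of the trees, using their edges to $O\setminus\{i\}$ as $\alpha,\beta$. We obtain a square $K^\circ_{st}=\bigotimes_cN^c_{st}$ for which $\Gamma(K^\circ)$ has distinct eigenvalues. It does not depend on $b$.

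For the logistic link, $P(u,u')$ is $\exp(u'^\top Wu+b^\top u')$ divided by a function of $u$. So $P_{se,te}$ equals $K^\circ_{st}$ up to a diagonal factor on the left depending on $s$ and one on the right depending on $t$. By fact 1,

$$\Gamma_0=\Lambda^{-1}\Gamma(K^\circ)\Lambda,\qquad \Lambda=\operatorname{diag}(e^{b^\top z}),$$

with $b$ restricted to the nodes outside $O$.

By the Vandermonde determinant, $\mathcal K_0$ is invertible if $\Lambda\mathbf 1$ has a nonzero coordinate along every eigenvector of $\Gamma(K^\circ)$. Each coordinate is a nontrivial linear combination of the linearly independent functions $b\mapsto e^{b^\top z}$. All coordinates are therefore nonzero for generic $b$. ∎

**The case (G2′).** Let $O$ be the observed set. Let $i,j$ be the two nodes in (G2′), where $j$ has a loop. Choose a table in which:

* each hidden node depends only on itself, with $Q$ invertible;
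* each observed node other than $j$ has probability $1/2$;
* the odds ratio $\rho(z)$ of $j$ with respect to its own previous state takes distinct values at distinct $z$, and $j$ ignores the other observed nodes.

Then $\Gamma_0=Q^{-1}\operatorname{diag}(1/\rho(z))Q$. Since $Q\mathbf 1=\mathbf 1$, the matrix $\mathcal K_0$ is invertible. By Lemma A.1, the conclusion of Lemma A.5 holds for this pair $(O,i)$ and every link of extreme-value type.

**Excluding false complements.** If $F$ is not symmetric, almost every network also satisfies:

**(C)** For no hidden node $h$ is the set of values of $f_h$ the set of values of $1-F(\theta')$, for an affine function $\theta'$ on a binary cube.

To see this, let $g=F^{-1}\circ(1-F)$. This is a decreasing analytic involution, so it is affine only if $F$ is symmetric.

If $h$ has at least two parents, let $\alpha$ and $\omega$ be the extreme values of $\theta_h$, and let $w$ be its smallest weight in absolute value. The values of an affine function on a cube are symmetric about their midpoint. Failure of (C) would therefore imply

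$$g(\alpha)+g(\omega)=g(\alpha+w)+g(\omega-w).$$

On each of finitely many regions of $\Theta_G$, the quantities $\alpha,\omega,w$ are independent linear forms. If the equation held identically, differentiation in $w$ would make $g'$ constant. So it holds only on a null set.

Under (G2), every hidden node has at least two parents, so this proves (C). Under (G2′), a hidden node may have itself as its only parent. Such a node is exempt from (C), and its complement is again of the form (1), because any two probabilities can be fitted by a bias and a loop weight. **For these nodes, equivalence in Theorem 3.3 includes complementation for every link.**

**Matching the two networks.** Fix a network satisfying (S), (C) where it applies, regularity, and the finitely many invertibility conditions above. Consider a competing network. By Lemma A.3, $P'=SPS^{-1}$ and $S\mathbf 1=\mathbf 1$, where $S$ commutes with $\Pi_k$ for each observed $k$.

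Call a set $O$ containing the observed nodes *matched* if, after permuting and complementing hidden nodes of the competing chain, $S$ commutes with $\Pi_k$ for every $k\in O$. These operations preserve conditional independence. They leave each $f'_k$ of the form $F(\theta'_k)$ or $1-F(\theta'_k)$, with $\theta'_k$ affine. When $F$ is symmetric, the first form can always be used.

Suppose $O$ is matched and omits some node. By (G1), some $i\in O$ has a parent outside $O$. Under (G2′), take $O$ and $i$ as chosen above. The matrix $S$ is block diagonal with respect to $O$, so (7) holds for these blocks. Lemma A.4 gives

$$S^{-1}\operatorname{diag}(f'_i)S=\operatorname{diag}(f_i).$$

We may take $f'_i=F(\theta'_i)$: either $i$ is observed, or $F$ is symmetric, or (C) excludes the other form. Applying $F^{-1}$ to both matrices gives

$$S^{-1}\operatorname{diag}(\theta'_i)S=\operatorname{diag}(\theta_i).$$

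Put $s_k=2\Pi_k-I$ and $s'_k=S^{-1}s_kS$. Removing the trace part of the last identity yields

$$\sum_kW_{ik}s_k=\sum_kW'_{ik}s'_k=:Z.$$

Taking the trace of $\exp(\sqrt{-1}\,tZ)$ gives

$$\prod_k\cos(tW_{ik})=\prod_k\cos(tW'_{ik})\qquad(t\in\mathbb R).$$

The smallest positive zero determines the largest absolute weight. Cancelling that factor and repeating shows that the two rows have the same absolute weights.

By (S), for each parent $k$ of $i$ there is a polynomial that extracts the sign of $|W_{ik}|$ from every signed sum of these weights. Applying it to the two expressions for $Z$ gives $s_k=\pm s'_{k'}$, where $k'$ is the competing node with the same absolute weight.

If $k\notin O$, then $k'\notin O$. Otherwise $s'_{k'}=s_{k'}$, and distinct nodes would satisfy $s_k=\pm s_{k'}$. We can therefore rename each such $k'$ as $k$ and complement it if necessary. The union of $O$ with the parents of $i$ is then matched.

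Repeating this step matches all nodes; under (G2′), one step suffices. The matrix $S$ then commutes with every $\Pi_k$, so it is diagonal. Since $S\mathbf 1=\mathbf 1$, we have $S=I$ and $P'=P$. By (C), only the permitted complementations were used. Injectivity of $F$ gives equality of the weights and biases. ∎

### Proof of Corollary 3.4

Let $\vartheta$ be a network satisfying Theorems 3.2 and 3.3, and let $[\vartheta]$ be its finite equivalence class. For the logistic link, the equivalences are affine bijections of the parameter space that preserve $\Phi$. So the derivative of $\Phi$ is injective at every point of $[\vartheta]$. Consequently, for some $c>0$,

$$\|\Phi(\vartheta')-\Phi(\vartheta)\|\ge c\,\operatorname{dist}(\vartheta',[\vartheta])$$

near $[\vartheta]$. By Theorem 3.3 and compactness, this holds on the whole compact set after decreasing $c$.

The empirical word frequencies $\widehat\Phi$ satisfy $\|\widehat\Phi-\Phi(\vartheta)\|=O_P(T^{-1/2})$, because $P$ is finite and positive. The minimizer $\widehat\vartheta$ satisfies

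$$\|\Phi(\widehat\vartheta)-\Phi(\vartheta)\|\le2\|\widehat\Phi-\Phi(\vartheta)\|.$$

Combining the two displayed inequalities proves the claim. ∎
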